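# Perfect Federated Posterior Sampling: The Energy, Leakage and Bits Required for One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Wireless federated Langevin Monte Carlo (WFLMC) uses channel noise as the randomness of a Bayesian sampler. Its samples are biased, and its burn-in period consumes energy and privacy. This paper asks which of these costs is inherent, allowing arbitrary coding, feedback and stopping rules. We show that the bias can be removed entirely, while the burn-in cost cannot be avoided.

Consider a $\mu$-strongly log-concave posterior in dimension $m$, local gradients bounded by $\ell$, and noise power $N_0$. Over a broad range of parameters, the minimum expected energy per device is $\Theta(N_0(\ell^2/\mu)\log m)$ for **every** total variation error in $[0,1/2]$, including zero. When channel noise is the privacy mechanism, the minimum relative-entropy leakage is $\Theta((\ell^2/\mu)\log m)$, whereas the sample itself leaks at most $2\ell^2/\mu$. Over noiseless links, two devices need $\Theta(m\sqrt\kappa\log m)$ bits to sample a centered Gaussian posterior with condition number $9\le\kappa\le m^{1/4}$, again for every error in $[0,1/2]$. The lower bounds follow from one information inequality for products of random unitary matrices.

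## I. Introduction

In Bayesian federated learning, a server draws model parameters from a posterior distribution determined by data held at several devices. Liu and Simeone [1] observed that uncoded transmission of local gradients over a Gaussian multiple-access channel implements a step of Langevin Monte Carlo (LMC). The channel adds up the gradients, and its noise both drives the sampler and protects the data. They optimized power control for the resulting protocol, WFLMC.

That analysis concerns one protocol, and it leaves open the cost of the task. A posterior sample is a noisy summary of the data. One might hope to produce it by communicating little more than the information it contains, without the roughly $\log m$ relaxation times that LMC spends on burn-in. One might also fear that an exact sample costs far more than an approximate one, since no symbol is ever received without noise. This paper shows that neither is the case.

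### A. Related Work

*1) Channel-driven sampling:* Channel noise has been used for one-shot sampling [2], for LMC [1], and for variants with quantization [3] or local updates [4]. Compression noise plays a similar role in [6]. The privacy of a single posterior sample was studied in [5]. These works analyze particular mechanisms.

*2) Lower bounds:* The closest result is due to Chewi et al. [7]. They show that sampling a centered Gaussian takes $\Theta(\sqrt\kappa\log m)$ matrix–vector queries when $\kappa\le m^{1/5-\delta}$. A query bound does not constrain devices that transmit arbitrary functions of their data. J. Liu [8] obtains an $\Omega(m)$-bit bound for Gaussian sampling by channel synthesis. Noisy gradient oracles are treated in [9], [10], and the multi-round lower bounds for distributed optimization in [11] restrict the form of the updates.

*3) Techniques used here:* Our wireless protocol builds on regeneration and read-once perfect sampling [12]–[14], Poisson coins [15], randomized telescoping [16], and signed error cancellation [17]. Our digital protocol combines accelerated Gaussian sampling [18], averaging as in [19], error feedback [20], and channel simulation [21]. For the converse, level inequalities on compact groups and their derivation from Gaussian matrices appear in [22], and are applied to communication in [23]. Lemma 3 below is in the spirit of the inner-product bounds of [24], [25].

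### B. Contributions and Organization

- **Perfect sampling over the air:** We turn WFLMC into an exact sampler whose expected energy is that of a constant number of burn-in periods.
- **Perfect sampling with few bits:** We give an exact accelerated Gaussian sampler that sends $O(1)$ bits per coordinate per iteration.
- **A converse for all protocols:** We prove that a two-party transcript must carry $\Omega(m\sqrt\kappa\log m)$ nats about the data, even at constant error and with a known mode. The sample itself carries only $O(m\log\kappa)$ nats.
- **Optimal costs:** These results determine the minimum energy, leakage and communication up to constant factors (Theorems 1 and 2).

**Organization:** Section II gives the model and Section III the protocols. Section IV analyzes them and proves the converse. Section V derives the optimal costs, and Section VI concludes. Longer proofs are in the Appendix.

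Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. Unmarked norms of matrices and tensors are Hilbert–Schmidt norms.

## II. System Model

### A. Learning Model

There are $K\ge2$ devices. Device $k$ knows its negative log-likelihood $f_k:\mathbb R^m\to\mathbb R$, and the negative log-prior $f_0$ is public. The server must output one sample from the posterior

$$\pi\propto e^{-f},\qquad f=f_0+\sum_{k=1}^Kf_k .$$

### B. Communication Model

*1) Wireless model:* In channel use $i$ the server receives

$$y_i=\sum_{k=1}^Kx_{k,i}+z_i,\qquad z_i\sim\mathcal N(0,N_0)\ \text{i.i.d.}$$

The gains are one, as after channel inversion, and $N_0$ is known. As in [1], the downlink is ideal.

Let $\omega$ collect all randomness other than channel noise. The symbol $x_{k,i}$ may be any measurable function of $(f_k,\omega,y_1,\dots,y_{i-1})$. The server stops at an almost surely finite stopping time and outputs a function of its view $(\omega,y_1,y_2,\dots)$.

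*2) Digital model:* Here $K=2$ and the devices send noiseless bits. The history and $\omega$ determine who speaks and when to stop. Since the server has no data, this is the usual public-coin two-party model.

### C. Performance Metrics

Each metric is a supremum over admissible data.

1. The *error* is the total variation (TV) distance between the law of the output and $\pi$.
2. The *energy* is $\mathcal E=\max_k\mathbb E\sum_ix_{k,i}^2$.
3. The *leakage* $\mathcal L$ is the Kullback–Leibler (KL) divergence between the server's views under two data sets that differ at one device.
4. The *communication* $\mathcal C$ is the expected number of bits in the digital model.

If $f_k$ is replaced by $f_k'$, the chain rule gives the divergence in item 3 as

$$\frac1{2N_0}\,\mathbb E\sum_i\big(x_{k,i}(f_k)-x_{k,i}(f_k')\big)^2, \tag{1}$$

where both symbols are evaluated on the history generated under $f_k$. The view includes $\omega$, so channel noise is the only privacy mechanism, as in [1]. A lower bound on $\mathcal L$ also bounds the Rényi privacy loss of every order greater than one.

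We write $\mathcal E^*(\varepsilon)$, $\mathcal L^*(\varepsilon)$ and $\mathcal C^*(\varepsilon)$ for the infima over protocols with error at most $\varepsilon$, under the least favorable admissible prior.

### D. Assumptions on the Posterior

**Assumption 1 (Wireless Model).** The function $f_0$ is $\mu$-strongly convex. Each $f_k$, $k\ge1$, is convex and satisfies $\|\nabla f_k\|\le\ell$. The gradient of $f$ is $L$-Lipschitz, and its Hessian is $M$-Lipschitz in operator norm.

**Assumption 2 (Digital Model).** We have $f_0=\mu\|\theta\|^2/2$ and $f_k=\theta^{\sf T}A_k\theta/2$, where $A_k\succeq0$ and $H=\mu I+A_1+A_2\preceq LI$.

Define

$$\kappa=L/\mu,\qquad \gamma=\ell/\sqrt\mu,\qquad \nu=M/\mu^{3/2}.$$

After rescaling and translating, we may assume $\mu=1$ and $\nabla f_0(0)=0$. Then $(L,\ell,M)=(\kappa,\gamma,\nu)$. In the protocols and proofs we also rescale the signals so that $N_0=1$.

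## III. Perfect Sampling Protocols

### A. Exact Coins from a Noisy Channel

Let $\lambda$ be a number that depends on the data. We call it *$(b,N)$-computable*, with $N\ge2$, if two conditions hold:

- the server knows a number $b>0$ with $b/2\le\lambda\le3b/2$;
- for each $j\ge1$, a deterministic noiseless protocol with $Nj$ bits, sent in a fixed speaking order, determines $\lambda/b$ to within $4^{-j}/100$.

**Lemma 1 (Exact Coins).** If $\lambda$ is $(b,N)$-computable, the server can toss a coin with success probability exactly $e^{-\lambda}$ over the wireless channel. It draws a Poisson$(2b)$ count and performs that many trials, each of expected energy $O(N\log N)$. If the count is zero, the coin succeeds without any transmission. The magnitudes of the transmitted symbols are set by the server.

*Proof:* See Appendix A.

### B. Perfect WFLMC

Let $\Gamma$ be the larger of $m+K+\kappa+\nu+\gamma+1/\gamma$ and a sufficiently large absolute constant. For a large absolute constant $C_0$, set

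$$R=\Gamma^3,\qquad \eta=\Gamma^{-C_0},\qquad S=\lceil\eta^{-1}\log(R/\eta^3)\rceil .$$

Let $\mathcal B=\{\|\theta\|\le R\}$, and let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$.

In one WFLMC step, device $k$ transmits $\sqrt{\eta/2}\,\nabla f_k(\theta_{s-1})$. From the received vector $y$, the server computes

$$\theta_s=\theta_{s-1}-\eta\nabla f_0(\theta_{s-1})-\sqrt{2\eta}\,y=F(\theta_{s-1})+\sqrt{2\eta}\,\zeta_s. \tag{2}$$

Here $F(\theta)=\theta-\eta\nabla f(\theta)$, and the $\zeta_s$ are i.i.d. standard Gaussian vectors. The log Metropolis ratio of a step $\theta\to x$ is

$$r(\theta,x)=f(\theta)-f(x)+\tfrac12\langle x-\theta,\nabla f(\theta)+\nabla f(x)\rangle+\tfrac\eta4\big(\|\nabla f(\theta)\|^2-\|\nabla f(x)\|^2\big).$$

We will bound it by the symmetric, data-independent function

$$b(\theta,x)=\Gamma^2\eta^{3/2}\Psi(\theta,x)^3,\qquad \Psi(\theta,x)=1000R+\|\theta\|+\|x\|+\|x-\theta\|/\sqrt\eta .$$

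Along a path, write $b_s=b(\theta_{s-1},\theta_s)$, $\lambda_s=b_s-\frac12r(\theta_{s-1},\theta_s)$ and $B=\sum_{s=1}^Sb_s$. The protocol has four parts. All data-dependent coins use Lemma 1.

*1) Blocks:* From $\theta_0\in\mathcal B$, run $S$ steps of (2) and toss $S$ independent coins with success probabilities $e^{-\lambda_s}$. If all succeed and $\theta_S\in\mathcal B$, accept the block and move to $\theta_S$. Otherwise remain at $\theta_0$.

*2) Flags:* Define a reference path by

$$\theta_0'=0,\qquad \theta_s'=F(\theta_{s-1}')+\sqrt{2\eta}\,\zeta_s',$$

where $\zeta_s'=\zeta_s$ for $s<S$, and $\zeta_S'$ is chosen so that $\theta_S'=\theta_S$. Let $B'=\sum_sb(\theta_{s-1}',\theta_s')$. An accepted block is *flagged* with probability $e^{-\lambda}$, where

$$\lambda=10B'-\sum_s\lambda_s+\tfrac12\big(\|\zeta_S'\|^2-\|\zeta_S\|^2\big). \tag{3}$$

This coin uses $b=9B$.

*3) Groups:* Starting at $0$, run blocks in groups of four. A group is flagged if at least one of its blocks is flagged. To decide this, first draw the Poisson counts of the flag coins of its accepted blocks. If one count is zero, the group is flagged and no trial is performed. Otherwise perform the trials. Stop at the second flagged group, and let $\vartheta$ be the state at the **start** of that group.

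*4) Tails:* With probability $1/2$, output $\vartheta$. Otherwise draw $\theta$ from the density $g$ of $\mathcal N(0,2I)$. If $\theta\notin\mathcal B$ and $\vartheta\in[0,1]^m$, output $\theta$ with probability $e^{f(\vartheta)-f(\theta)}/g(\theta)$. If nothing was output, restart.

### C. Understanding Perfect WFLMC

The acceptance coins remove the discretization bias. A flag certifies that the chain has forgotten its starting point, which removes the initialization bias.

Computing (3) is expensive, since it requires gradients along the whole reference path. However, the protocol only needs to know whether *some* block of a group is flagged. It pays only when none of the four blocks is flagged for free, and this is rare enough to make the expected cost negligible.

### D. Noise-Shaped Accelerated Sampling

In the digital model, set $\eta=1/\kappa$, $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ and $\sigma^2=\eta\beta$. Start from $\theta_0=\theta_{-1}=0$ and $\zeta_{k,-1}=0$, and iterate

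$$
\begin{aligned}
v_s&=\theta_s+\beta(\theta_s-\theta_{s-1}),\\
y_{k,s}&=(-\eta A_kv_s-\sigma\zeta_{k,s-1})+\sigma\zeta_{k,s},\qquad k=1,2,\\
\theta_{s+1}&=(1-\eta)v_s+y_{1,s}+y_{2,s}+\sqrt{2\eta(1-\beta)}\,\xi_s .
\end{aligned}\tag{4}
$$

For $s\ge0$, the vectors $\xi_s,\zeta_{k,s}$ are independent standard Gaussians. Device $k$ conveys $y_{k,s}$ by simulating a Gaussian channel whose input is the term in parentheses. It therefore knows the noise $\zeta_{k,s}$ and can subtract it in the next iteration.

We will see that the stationary law of the midpoint $(\theta_s+\theta_{s-1})/2$ is exactly $\pi$. A rarely used correction then removes the effect of stopping at a finite time.

## IV. Achievability and Converse Analysis

### A. Achievability

**Proposition 1 (Wireless Achievability).** Under Assumption 1, Perfect WFLMC outputs an exact sample from $\pi$, with

$$\mathcal E\le CN_0\gamma^2\log\Gamma,\qquad \mathcal L\le C\gamma^2\log\Gamma .$$

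Its expected number of channel uses is polynomial in $\Gamma$.

*Proof:* See Appendix B.

**Proposition 2 (Digital Achievability).** Under Assumption 2 with $\kappa\ge9$ and $m\ge4$, an exact sample from $\pi$ can be produced with $\mathcal C\le Cm\sqrt\kappa\log(m\kappa)$.

*Proof:* See Appendix C.

### B. Converse

Let $U,V$ be independent Haar-distributed $d\times d$ unitary matrices, and let $W=VU$.

We call a random variable $t$ a *transcript* if, given $t$, the matrices $U$ and $V$ are independent, with densities $\alpha_t$ and $\beta_t$ relative to Haar measure. Its information is

$$I(t)=I(U,V;t)=\mathbb E\log\alpha_t(U)+\mathbb E\log\beta_t(V).$$

Appending a finite-valued function of $(t,U)$, or of $(t,V)$, gives another transcript. This increases the information by at most the logarithm of the number of values.

We need a family of representations. For $j+l\le d$, let $\mathcal H_{j,l}\subset(\mathbb C^d)^{\otimes(j+l)}$ consist of the tensors that are antisymmetric in the first $j$ indices, are antisymmetric in the last $l$, and vanish when an index of one group is contracted with an index of the other.

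The restriction $\rho_{j,l}(U)$ of $U^{\otimes j}\otimes\bar U^{\otimes l}$ to $\mathcal H_{j,l}$ is irreducible. It is nontrivial unless $j=l=0$, and its character is [26]

$$\chi_{j,l}=e_j\bar e_l-e_{j-1}\bar e_{l-1}, \tag{5}$$

where $\det(I+zU)=\sum_je_j(U)z^j$ and $e_{-1}=0$.

**Lemma 2 (Antisymmetric Level Inequality).** Let $1\le n\le d/2$ and $D>0$. If $0\le h\le e^D$ and $\mathbb Eh(U)\le1$, then

$$\big\|\mathbb E[h(U)\rho_{n,n}(U)]\big\|\le\Big(\frac{140(n^2+D)}{nd}\Big)^n .$$

*Proof:* See Appendix D.

The factor $n$ in the denominator comes from antisymmetry. It keeps the bound small until $D$ reaches order $nd$.

**Lemma 3 (Characters Are Unpredictable).** For every transcript $t$ and $1\le j+l\le d$,

$$\mathbb E\big|\mathbb E[\chi_{j,l}(W)\mid t]\big|^2\le C(j+l)^2I(t)/d^2 .$$

*Proof:* See Appendix E.

Together, the two lemmas show that a transcript with little information cannot identify a vector $u$ that is correlated with $W^nu$.

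**Proposition 3 (Correlation Bound).** Let $t$ be a transcript with information $I<\infty$, let $u\in\mathbb C^d$ be a unit vector determined by $t$, and let $1\le n\le d/2$. Set $D=10(I+1)$. There is an event $\mathcal G$ of probability at least $0.9$ such that

$$4\,\mathbb E\big[1_{\mathcal G}|u^*W^nu|^2\big]\le\Big(\frac{140(n^2+D)}{nd}\Big)^{2n}+\frac{Cn^3\sqrt{I+nd\log d}}{d}. \tag{6}$$

*Proof:* Let $\mathcal G=\{\alpha_t(U)\le e^D,\ \beta_t(V)\le e^D\}$. Since $x\log(1/x)\le1/e$, the positive parts of $\log\alpha_t(U)$ and $\log\beta_t(V)$ have total expectation at most $I+1$. Markov's inequality gives $\mathbb P(\mathcal G)\ge0.9$.

Let $O=I_d-2uu^*$, a unitary reflection. We evaluate $\mathbb E[1_{\mathcal G}\chi_{n,n}(WO)]$ in two ways.

First, given $t$, this expectation is the trace of a product of three matrices. Two are the truncated conditional means of $\rho_{n,n}(V)$ and $\rho_{n,n}(U)$. The third is the unitary matrix $\rho_{n,n}(O)$. By Cauchy–Schwarz and Lemma 2, its modulus is at most the first term on the right of (6).

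Second, the matrix determinant lemma gives the power series identity

$$\det(I_d+zWO)=\det(I_d+zW)\sum_{i\ge0}g_iz^i,\qquad g_0=1,\quad g_i=2(-1)^iu^*W^iu\ \ (i\ge1).$$

Comparing coefficients and using (5), we obtain

$$\chi_{n,n}(WO)=\sum_{i,i'=0}^ng_i\bar g_{i'}\,\chi_{n-i,n-i'}(W). \tag{7}$$

The term $i=i'=n$ equals $4|u^*W^nu|^2$. Every other term contains a nontrivial irreducible character, and it remains to bound these terms.

For the analysis only, extend $t$ to a transcript $t'$. Append the two bits that determine $\mathcal G$. Then, starting from $u$, alternately apply $U$ and $V$ a total of $2n$ times. After each application, round to a fixed $1/d$-net of the unit sphere and append the result. The net can be chosen with at most $(3d)^{2d}$ points, so

$$I(t')\le I+2+4nd\log(3d).$$

Unitary matrices do not amplify rounding errors. Hence $t'$ determines numbers $\hat g_i$ with $|\hat g_i|\le2$ and $|\hat g_i-g_i|\le4n/d$ for $i\le n$.

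Since $\mathbb E|\chi_{j,l}(W)|\le1$, replacing $g$ by $\hat g$ changes the expectation on $\mathcal G$ of each remaining term by at most $16n/d$. After this replacement, the coefficient of the character, including $1_{\mathcal G}$, is a function of $t'$ bounded by $4$. Lemma 3 then bounds the expectation of the term by $Cn\sqrt{I(t')}/d$. Summing over at most $(n+1)^2$ terms proves (6). ∎

We now choose a posterior whose samples have precisely such a correlation. For $\theta=(v,w)\in\mathbb C^d\times\mathbb C^d\cong\mathbb R^{4d}$, let $\pi_{U,V}\propto e^{-f}$ with

$$f(v,w)=\tfrac12\|\theta\|^2+\tfrac{\kappa-1}8\|w-Uv\|^2+\tfrac{\kappa-1}8\|v-Vw\|^2 . \tag{8}$$

This is a linear regression posterior that satisfies Assumption 2.

**Proposition 4 (Information Cost of Sampling).** Let $d$ exceed an absolute constant, and let $9\le\kappa\le2d^{1/4}$. Suppose that a function of a transcript $t$ has, given $(U,V)$, a law whose TV distance from $\pi_{U,V}$ is at most $2/3$ on average. Then

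$$I(t)\ge c\,d\sqrt\kappa\log d .$$

*Proof:* Put $a=(\kappa-1)/4$ and $q=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2\ge1/4$. Then $q+q^{-1}=2+\kappa/a^2$. By a Schur complement, the precision matrix of $v$ under $\pi_{U,V}$ is proportional to

$$(1+2a)^2-a^2(2+W+W^*)\ \propto\ 1+q^2-q(W+W^*).$$

Thus, up to a deterministic scalar, $v=P^{1/2}\xi$, where $\xi$ is a standard complex Gaussian vector and

$$P=\sum_{i\in\mathbb Z}q^{|i|}W^i,\qquad \sum_{i\in\mathbb Z}q^{|i|}\le\sqrt\kappa .$$

Fix $j\ge0$. Given $W$, the variable $v^*W^jv/d$ has mean $\operatorname{tr}(PW^j)/d$ and variance at most $\kappa/d$. Moreover, $\mathbb E|\operatorname{tr}W^i|^2=\min(|i|,d)$ for $i\ne0$ [29]. Therefore

$$\big(\mathbb E|v^*W^jv/d-q^j|^2\big)^{1/2}\le2\sqrt{\kappa/d}. \tag{9}$$

Choose $n=\lfloor\log d/(40\log(1/q))\rfloor$. Since $4/\sqrt\kappa\le\log(1/q)\le6/\sqrt\kappa$, we have $n=\Theta(\sqrt\kappa\log d)$. Also $q^{2n}\ge d^{-1/20}$. By (9) with $j=0$ and $j=n$, the direction $u=v/\|v\|$ of an exact sample satisfies $|u^*W^nu|\ge q^n/2$ with probability $1-o(1)$.

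Now define $u$ from the output of the transcript, choosing it arbitrarily if $v=0$. The same event has probability at least $1/3-o(1)$. For large $d$, the left side of (6) is therefore at least $q^{2n}/5$.

Suppose that $I(t)\le10^{-5}nd$. The first term on the right of (6) is then at most $8^{-2n}\le4^{-n}q^{2n}$. The second is at most

$$Cn^{7/2}\sqrt{\log d/d}\le Cd^{-1/16}\log^4d=o(q^{2n}).$$

This is a contradiction for large $d$. Hence $I(t)>10^{-5}nd$. ∎

## V. Optimal Energy, Leakage and Communication

### A. Wireless Model

**Theorem 1.** There are absolute constants $c,C,m_0$ with the following property. Let $m\ge m_0$, $K\ge2$, $\kappa\ge9$ and $\nu\ge1$, and suppose that

$$\sqrt m/K\le\gamma\le\sqrt m,\qquad \max\{K,\kappa,\nu\}\le m^A$$

for some $A\ge1$. Then, under Assumption 1 and for every $\varepsilon\in[0,1/2]$,

$$c\,\frac{N_0\ell^2}{\mu}\log m\le\mathcal E^*(\varepsilon)\le CA\,\frac{N_0\ell^2}{\mu}\log m,$$

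$$c\,\frac{\ell^2}{\mu}\log m\le\mathcal L^*(\varepsilon)\le CA\,\frac{\ell^2}{\mu}\log m .$$

The lower bounds do not require $\max\{K,\kappa,\nu\}\le m^A$.

The condition $K\gamma\ge\sqrt m$ says that the devices together can move the posterior by the typical radius of a Gaussian prior. The condition $\gamma\le\sqrt m$ says that no single device can move it further than that.

*Proof:* The upper bounds follow from Proposition 1. For the lower bounds, we embed (8) with $\kappa=9$.

*Step 1: Bounded gradients.* Let $d=\lfloor m/14400\rfloor$ and $R_0=6\sqrt d$. Use a standard Gaussian prior, and let the data depend on only $4d$ coordinates, denoted $\theta=(v,w)$.

Let $\psi(r)=r^2$ on $[0,R_0]$. Extend $\psi$ so that $\psi''$ decreases linearly to zero on $[R_0,2R_0]$ and vanishes afterwards. Then $x\mapsto\psi(\|x\|)$ is convex and $3R_0$-Lipschitz. Its Hessian is at most $2I$ and is $O(1/R_0)$-Lipschitz.

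Set $J=\lceil5R_0/\gamma\rceil$. The conditions on $\gamma$ give $2J\le K$ and $J\le C\sqrt d/\gamma$. Assign the costs as follows:

- each of $J$ devices, forming group 1, holds $\psi(\|w-Uv\|)/J$;
- each of $J$ other devices, forming group 2, holds $\psi(\|v-Vw\|)/J$;
- all remaining devices hold zero.

For large $m$ these data are admissible, and they remain so when one cost is replaced by zero.

The resulting potential agrees with (8) on $\{\|\theta\|\le4\sqrt d\}$. Both potentials are $1$-strongly convex with mode zero, so both laws have $\mathbb E\|\theta\|^2\le4d$. By concentration for strongly log-concave measures, each puts mass at most $e^{-2d}$ outside that ball. Their TV distance is thus at most $e^{-2d}$.

Take any protocol with error at most $1/2$. Truncate it at a finite time by which it has stopped with probability $0.99$, averaged over $(U,V)$. Its average error relative to $\pi_{U,V}$ is then at most $2/3$.

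*Step 2: A transcript.* Split the channel noise into two independent parts of variance $1/2$. For each group, reveal the sum of its signals plus one of these parts. Let $t$ consist of $\omega$ and these two sequences.

The variable $t$ determines the server's view, because the remaining devices hold fixed data. Its likelihood is a function of $(t,U)$ times a function of $(t,V)$, so $t$ is a transcript. Proposition 4 gives $I(t)\ge cd\log d$.

*Step 3: Information versus cost.* Let $x_{k,i}^0$ be any reference symbols determined by $\omega$ and the history. Mutual information is at most the average KL divergence to any fixed law. Comparing with the law generated by the reference symbols, and using Cauchy–Schwarz, gives

$$I(t)\le\sum_{a=1}^2\mathbb E\sum_i\Big(\sum_{k\in\text{group }a}(x_{k,i}-x_{k,i}^0)\Big)^2\le2J^2\max_k\mathbb E\sum_i(x_{k,i}-x_{k,i}^0)^2 .$$

Taking $x_{k,i}^0=0$ yields $I(t)\le2J^2\mathcal E$. Taking $x_{k,i}^0$ to be the symbol that device $k$ would send with $f_k=0$ yields $I(t)\le4J^2\mathcal L$, by (1). Since $J^2\le Cd/\gamma^2$, both lower bounds follow. ∎

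### B. Digital Model

**Theorem 2.** There are absolute constants $c,C,m_0$ such that, under Assumption 2, for $m\ge m_0$, $9\le\kappa\le m^{1/4}$ and every $\varepsilon\in[0,1/2]$,

$$c\,m\sqrt\kappa\log m\le\mathcal C^*(\varepsilon)\le C\,m\sqrt\kappa\log m .$$

*Proof:* The upper bound is Proposition 2. For the lower bound, use (8) with $d=\lfloor m/4\rfloor$, padded with standard Gaussian coordinates. Given $\omega$, the inputs that produce a given bit string form a product set. Hence $\omega$ and the bits form a transcript. Its information is at most the entropy of the bits given $\omega$, which is at most $\mathcal C\log2$. Proposition 4 completes the proof. ∎

The theorems have the following consequences in the stated ranges.

- **Exactness costs only a constant factor.** A perfect sample is as cheap, in order, as one with error $1/2$.
- **Coding cannot remove the burn-in cost.** Perfect WFLMC is order-optimal, although the leading term of its energy bound comes from uncoded gradients.
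- **The conversation leaks more than the sample.** By the log-Sobolev inequality, neighboring posteriors have KL divergence at most $2\ell^2/\mu$. Every protocol protected only by channel noise exceeds this by a factor of order $\log m$.
- **Conditioning affects the two models differently.** The bit count grows as $\sqrt\kappa$. For fixed $\ell^2/\mu$, the energy has the same order for every polynomially bounded $\kappa$.

## VI. Conclusions

We have determined the expected cost of one posterior sample, up to constants, in a wireless model and in a digital model. In both, using communication noise as sampling noise leads to an exact and order-optimal protocol.

The constants are not optimized, and Perfect WFLMC uses a very small step size. Its guarantees concern expected energy and KL leakage; we make no claim about peak power or $(\epsilon,\delta)$-differential privacy for it. The leakage converse does not cover devices with secret randomness, although the energy and bit converses do. Sharp constants, the removal of the Hessian condition, and the range $\kappa>m^{1/4}$ in Theorem 2 are not settled here.

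## Appendix

### A. Proof of Lemma 1

Let $p=\lambda/(2b)\in[1/4,3/4]$. It suffices to construct a trial that returns heads with probability $p$. Among Poisson$(2b)$ independent trials, the probability of no heads is then $e^{-\lambda}$.

Let $p_j$ be the noiseless approximation of $p$ at level $j$. Draw $J\ge1$ with $\mathbb P(J=j)=2^{-j}$, and set

$$Y=p_1-\tfrac12+2^J(p_{J+1}-p_J).$$

Then $\mathbb EY=p-1/2$ and $|Y|\le0.26$. Computing $Y$ takes $n=N(2J+2)$ noiseless bits.

Send these bits one at a time by antipodal signaling, with crossover probability exactly $\delta=1/(10n)$. Each bit uses energy at most $2\log(10n)$. The server additionally flips each decoded bit with probability $\delta$, independently, and continues the protocol with the resulting bit. Let $\tau$ be $(-1)$ raised to the number of these deliberate flips. Let $\tilde Y$ be the computed value of $Y$, clipped to $[-0.26,0.26]$.

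Given the past, the signed probability of a correct bit is $(1-\delta)^2-\delta^2=1-2\delta$. That of an incorrect bit is $\delta(1-\delta)-(1-\delta)\delta=0$. Thus all incorrect executions cancel, and

$$\mathbb E[\tau\tilde Y\mid J]=(1-2\delta)^nY .$$

The server returns heads with probability $\frac12+(1-2\delta)^{-n}\tau\tilde Y$. This number lies in $[0,1]$ because $(1-2\delta)^n\ge0.8$, and its mean is $p$. The expected energy is at most $\mathbb E[2n\log(10n)]=O(N\log N)$. ∎

### B. Proof of Proposition 1

The exponents in the factors $\Gamma^C$ below do not depend on $C_0$.

*1) Path estimates:* We have $\|\nabla f(\theta)\|\le\Gamma^2+\Gamma\|\theta\|$, and the mode $\theta^*$ satisfies $\|\theta^*\|\le\Gamma^2$. The map $F$ is $(1-\eta)$-Lipschitz. Consequently,

$$\mathbb E\|\theta_s-\theta^*\|^2\le\|\theta_0-\theta^*\|^2+2m,$$

and $\theta_s$ is a $\sqrt2$-Lipschitz function of $(\zeta_1,\dots,\zeta_s)$. Gaussian concentration gives $\mathbb E\Psi(\theta_{s-1},\theta_s)^6\le\Gamma^C$, uniformly over $\theta_0\in\mathcal B$. Since $S\eta\le\Gamma$ for large $\Gamma$,

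$$(\mathbb EB^2)^{1/2}\le\Gamma^C\sqrt\eta . \tag{10}$$

Concentration also shows that a path started at $0$ ends outside $\mathcal B$ with probability at most $e^{-\Gamma^5}\le\sqrt\eta$.

*2) Validity of the coins:* The error bound for the trapezoidal rule and the smoothness of $f$ give

$$|r(\theta,x)|\le\tfrac\nu{12}\|x-\theta\|^3+\tfrac{\eta\kappa}4\|x-\theta\|\big(\|\nabla f(\theta)\|+\|\nabla f(x)\|\big)\le b(\theta,x).$$

Hence $\lambda_s\in[b_s/2,3b_s/2]$.

For the flag, contraction gives $\|\theta_s-\theta_s'\|\le R$ and $\|F(\theta_{S-1})-F(\theta_{S-1}')\|\le\eta^3$. Corresponding increments of the two paths differ by at most $\eta\kappa R+\eta^3$. Their values of $\Psi$ therefore differ by at most $3R$, which gives

$$0.99B\le B'\le1.01B .$$

Moreover, $\|\zeta_S'-\zeta_S\|\le\eta^{5/2}$ and $\|\zeta_S\|\le\Psi(\theta_{S-1},\theta_S)$. The last term of (3) thus has modulus at most $B$. It follows that $7B\le\lambda\le11B$, so $b=9B$ is valid.

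To approximate these quantities, the devices quantize gradient coordinates and the quotients $(f_k(x)-f_k(\theta))/\|x-\theta\|$. All of these lie in $[-\gamma,\gamma]$. The server computes the reference path, for $s<S$, from

$$\theta_s'=\theta_s-F(\theta_{s-1})+F(\theta_{s-1}').$$

Suppose every aggregated gradient and quotient has error at most $\delta\le1$. By contraction, the reference path has error at most $2S\eta\delta$. The displayed formulas then give errors of at most $(\Gamma/\eta)^C\delta\,b_s$ in $\lambda_s$ and $(\Gamma/\eta)^C\delta\,B$ in $\lambda$. These bounds hold on every path, because the sensitivity of each term grows at most quadratically in $\Psi$, while $b$ is cubic in $\Psi$.

Thus $O(j+\log(\Gamma/\eta))$ bits per number suffice at level $j$. Lemma 1 applies with $N=O(Km\log(\Gamma/\eta))$ for an acceptance coin, and with $N=O(SKm\log(\Gamma/\eta))$ for a flag coin.

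*3) Invariance:* Let $k(\theta,x)$ be the transition density of (2). Then

$$\pi(\theta)k(\theta,x)e^{-b(\theta,x)+r(\theta,x)/2}=e^{-b(\theta,x)}\sqrt{\pi(\theta)k(\theta,x)\pi(x)k(x,\theta)},$$

which is symmetric in $(\theta,x)$. The $S$-th power of this sub-Markov kernel also satisfies detailed balance, as does the restriction of that power to endpoints in $\mathcal B$. Hence the block kernel $\mathsf P$ preserves $\pi_{\mathcal B}$.

*4) Regeneration:* The map $\zeta\mapsto\zeta'$ shifts the last vector by a function of the earlier ones, so it preserves volume. Let $\phi$ be the standard Gaussian density. By (3), the density of the noise jointly with the event that the block is flagged is

$$1_{\{\theta_S\in\mathcal B\}}\,e^{-\lambda}\prod_s\phi(\zeta_s)e^{-\lambda_s}=1_{\{\theta_S'\in\mathcal B\}}\,e^{-10B'}\prod_s\phi(\zeta_s').$$

As a function of $\zeta'$, the right side does not involve $\theta_0$. Therefore

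$$\mathbb P(\text{flagged},\ \theta_S\in\cdot\mid\theta_0)=Q(\cdot)$$

for one sub-probability measure $Q$ and all $\theta_0\in\mathcal B$. Let $p_0$ be its mass.

Decomposing by the first flagged block, the corresponding measure for a group is $\sum_{i=1}^4(1-p_0)^{i-1}Q\mathsf P^{4-i}$. It is again independent of the starting point. Write it as $p\bar Q$, where $\bar Q$ is a probability measure. Part 6 shows that $p\ge1/2$.

We then have $\mathsf P^4=p\bar Q+(1-p)\mathsf R$, where $\mathsf R$ is the kernel of an unflagged group. Invariance gives

$$\pi_{\mathcal B}=\sum_{j\ge0}p(1-p)^j\,\bar Q\mathsf R^j .$$

This is exactly the law of the state at the start of the second flagged group. Hence $\vartheta\sim\pi_{\mathcal B}$.

*5) Tails:* The tail coin has $\lambda=f(\theta)-f(\vartheta)+\log g(\theta)$. Let $b$ be the same expression with $f_0$ in place of $f$. For $\|\theta\|>R$ and $\vartheta\in[0,1]^m$,

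$$\|\theta\|^2/8\le b\le\kappa\|\theta\|^2/2,\qquad|\lambda-b|\le K\gamma\|\theta-\vartheta\|\le b/2 .$$

Lemma 1 applies with $N=O(K\log\Gamma)$.

Let $Z=\int_{\mathcal B}e^{-f}$. One pass outputs a point of $\mathcal B$ with density $e^{-f(\theta)}/(2Z)$. Outside $\mathcal B$, its output density is

$$\frac{g(\theta)}2\int_{[0,1]^m}\frac{e^{-f(\vartheta)}}Z\,\frac{e^{f(\vartheta)-f(\theta)}}{g(\theta)}\,d\vartheta=\frac{e^{-f(\theta)}}{2Z}.$$

The final output therefore has law $\pi$, after at most two passes on average.

*6) Cost:* Call a block *free* if $\theta_S\in\mathcal B$ and all its Poisson counts, including that of its flag, are zero. A free block is flagged. Given a path that ends in $\mathcal B$, the block is free with probability $e^{-20B}$.

Change variables to $\zeta'$ as in part 4. The Gaussian density changes by a factor of at least $e^{-B}$, and $21B\le22B'$. Hence a block is free with probability at least

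$$\mathbb E\big[e^{-22B'}1_{\{\theta_S'\in\mathcal B\}}\big]\ge1-\Gamma^C\sqrt\eta,$$

where the expectation is over an LMC path from $0$, and the inequality uses part 1. This bound is uniform in $\theta_0$. A group therefore has no free block with probability at most $\Gamma^C\eta^2$. In particular $p\ge1/2$, and the expected total number of groups is $O(1)$.

Uniformly over the starting point, the expected energy of a group has three contributions.

- The uncoded steps cost at most $2S\eta\gamma^2=O(\gamma^2\log\Gamma)$ per device.
- The acceptance coins cost at most $\Gamma^C\sqrt\eta\log^2(1/\eta)$, by (10).
- Flag trials occur only if no block is free. Their total Poisson count has second moment at most $\Gamma^C\sqrt\eta$, by (10). By Cauchy–Schwarz, the expected number performed is at most $\Gamma^C\eta^{5/4}$. Each has expected cost at most $\Gamma^C\eta^{-1}\log^3(1/\eta)$.

The tail coin costs at most $\Gamma^C\,\mathbb E_g[\|\theta\|^21_{\{\|\theta\|>R\}}]\le e^{-\Gamma}$ per pass. For a sufficiently large $C_0$, all coin contributions are at most $\Gamma^{-2}\le\gamma^2$. This proves the energy bound. The same counts show that the expected number of channel uses is polynomial in $\Gamma$.

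Finally, these estimates use only amplitude bounds that, given the history, hold for every admissible local cost. The leakage bound therefore follows from (1). ∎

### C. Proof of Proposition 2

*1) Stationary law:* Work in an eigendirection of $H$ with eigenvalue $\lambda\in[1,\kappa]$, and put $a=\eta\lambda$. Consider the recursion

$$X_{s+1}=\varphi_1X_s+\varphi_2X_{s-1}+\text{unit white noise},$$

with $\varphi_1=(1+\beta)(1-a)$ and $\varphi_2=-\beta(1-a)$.

For $a\in[1/\kappa,1]$, its characteristic polynomial has nonpositive discriminant. Both roots thus have modulus $\sqrt{\beta(1-a)}\le e^{-1/\sqrt\kappa}$. The impulse response at lag $j$ is at most $(j+1)e^{-j/\sqrt\kappa}$ in modulus.

The stationary autocovariances satisfy

$$c_0=\varphi_1c_1+\varphi_2c_2+1,\qquad c_1=\varphi_1c_0+\varphi_2c_1,\qquad c_2=\varphi_1c_1+\varphi_2c_0 .$$

These equations imply

$$a(c_0+c_1)=(1+\varphi_1-\varphi_2)(c_0-c_1)=c_0-c_2=\frac1{1-\beta+\beta a}. \tag{11}$$

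In this eigendirection, the stationary version of (4) is

$$\theta_s=\sqrt{2\eta(1-\beta)}\,X_s+\sqrt{2\eta\beta}\,(X_s'-X_{s-1}'),$$

where $X'$ is an independent copy of $X$. By (11), its midpoint has variance

$$\eta(1-\beta)(c_0+c_1)+\eta\beta(c_0-c_2)=\eta/a=1/\lambda .$$

Equation (11) also gives $c_0-c_1\le1/a$. Hence $\operatorname{Var}(\theta_s-\theta_{s-1})\le16/\lambda$ and $\operatorname{Var}(v_s)\le49/\lambda$.

The iteration started at zero is obtained from the stationary one by deleting the independent noises at negative times. This can only decrease variances, so $\mathbb E[v_s^{\sf T}Hv_s]\le49m$ for all $s$. By the impulse response bound, after $S=O(\sqrt\kappa\log(m\kappa))$ steps the midpoint has law $Q=\mathcal N(0,\Sigma)$ with

$$(1-m^{-2})H^{-1}\preceq\Sigma\preceq H^{-1}. \tag{12}$$

*2) Bits per iteration:* We use the following consequence of the Poisson functional representation [21]. Suppose a sender knows a law $P_1$, both parties know a law $P_0$, and they share randomness. Then the sender can convey an exact sample of $P_1$ with a prefix-free message of expected length $O(1+\mathrm{KL}(P_1\|P_0))$.

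Apply this to $y_{k,s}$ with $P_0=\mathcal N(0,\sigma^2I)$. Since $\eta A_k^2\preceq H$ and $\beta\ge1/2$, the expected divergence is

$$\frac{\mathbb E\|\eta A_kv_s+\sigma\zeta_{k,s-1}\|^2}{2\sigma^2}\le\frac{\mathbb E[v_s^{\sf T}Hv_s]}{\beta}+m\le99m .$$

Sampling $Q$ therefore takes $O(mS)$ expected bits.

*3) Exact correction:* By (12), the densities satisfy

$$e^{-\theta^{\sf T}H\theta/m^2}\le Q(\theta)/\pi(\theta)\le(1-1/m)^{-1}.$$

Hence $\pi=(1-1/m)Q+Q_1/m$ for a probability density $Q_1\le\pi\,(1+\theta^{\sf T}H\theta/m)$. The server samples $Q$ with probability $1-1/m$, and otherwise samples $Q_1$ as follows.

With $O(m^2\log(m\kappa))$ bits, it learns a matrix $\hat H$ such that

$$(1-2/m)H\preceq\hat H\preceq(1-1/m)H .$$

Let $g$ now denote the density of $\mathcal N(0,\hat H^{-1})$. Then $\pi/g\le4e^{-\theta^{\sf T}H\theta/(2m)}$, and so $Q_1\le8g$. The server performs rejection sampling from $g$. It requests further binary digits of $A_1$ and $A_2$ until the comparison of $Q_1(\theta)/(8g(\theta))$ with its uniform variable is decided.

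Each iteration of (4) multiplies the state by a matrix of operator norm $O(1)$ that is affine in $H$. Thus $\Sigma$ is $e^{O(S)}$-Lipschitz in $H$. On the admissible matrices consistent with $\hat H$, both $\pi/g$ and $Q/g$ are at most $8$, and both covariances have spectrum in $[1/(2\kappa),1]$.

It follows that $j$ digits per entry determine the acceptance probability to within $2^{-j}e^{O(S)}(1+\|\theta\|^2)$. Each comparison therefore needs $O(S)$ digits per entry on average. There are eight proposals on average, so this branch costs $O(m^2S)$ expected bits. It is used with probability $1/m$, which gives the total $O(mS)$. ∎

### D. Proof of Lemma 2

Write $\rho=\rho_{n,n}$ and $T(G)=G^{\otimes n}\otimes\bar G^{\otimes n}$. Let $\Pi$ be the orthogonal projection onto $\mathcal H_{n,n}$. Fix $A=\Pi A\Pi$ with $\|A\|=1$, and let

$$p(G)=\operatorname{tr}(A^*T(G)).$$

By duality, it suffices to bound $|\mathbb E[h(U)p(U)]|$.

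Regard $\bar A$ as a tensor with $2n$ slots, each having a row index and a column index. Its row indices are antisymmetric within each group of $n$ slots. Contracting two row indices from different groups gives zero. Below, $r$ is a positive integer, and Gaussian matrices have i.i.d. $\mathcal{CN}(0,1/d)$ entries.

*1) Contracting one slot:* Suppose that a tensor $Z$ is antisymmetric in the row indices of $k$ slots. Contracting one of these indices with a unit vector gives a tensor of norm at most $\|Z\|/\sqrt k$. To see this, rotate the vector to the first basis vector. The index $1$ occurs in at most one of the $k$ positions of a nonzero entry, and the $k$ positions carry equal squared mass.

Let $\Phi(G)$ be the contraction of the whole slot with a matrix $G$. Apply the preceding bound to each column of $G$, and then use Cauchy–Schwarz. The linear map $\Phi$ satisfies

$$\|\Phi\|_{\rm op}\le\|Z\|/\sqrt k,\qquad\|\Phi\|=\|Z\| .$$

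For Gaussian $G$, the variable $Y=\|\Phi(G)\|^2$ has the law of $\sum_iw_iE_i$. Here the $E_i$ are independent unit exponentials, $\sum_iw_i=\|Z\|^2/d$, and $\max_iw_i\le\|Z\|^2/(kd)$. Integration by parts gives

$$\mathbb EY^j\le\Big(\sum_iw_i+(j-1)\max_iw_i\Big)\mathbb EY^{j-1}.$$

Therefore

$$(\mathbb EY^r)^{1/r}\le\frac{k+r}{kd}\,\|Z\|^2 . \tag{13}$$

*2) Decoupling:* Let $\tilde p$ be obtained by inserting independent Gaussian matrices $G_1,\dots,G_{2n}$ in the slots, conjugating the last $n$. Contraction preserves antisymmetry in the remaining slots. Applying (13) successively and using $n!\ge(n/e)^n$, we obtain

$$\|\tilde p\|_{L^{2r}}\le\prod_{k=1}^n\frac{k+r}{kd}\le\Big(\frac{e(n+r)}{nd}\Big)^n .$$

Let $G=(2n)^{-1/2}\sum_aG_a$. The residuals $G_a-G/\sqrt{2n}$ are jointly circular Gaussian and independent of $G$. In the Wick expansion of $\mathbb E[\tilde p\mid G]$, every nonzero pairing of residuals contracts a row index of the first group with one of the second. All terms containing a pairing thus vanish, and $\mathbb E[\tilde p\mid G]=(2n)^{-n}p(G)$. By Jensen's inequality,

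$$\|p(G)\|_{L^{2r}}\le\big(2e(n+r)/d\big)^n . \tag{14}$$

*3) Passing to Haar measure:* Write $G=UP$ with $P=(G^*G)^{1/2}$. Then $U$ is Haar-distributed and independent of $P$, and the law of $P$ is invariant under unitary conjugation. Schur's lemma gives $\Pi\,\mathbb ET(P)\,\Pi=\tau\Pi$ for a scalar $\tau$. Hence $\mathbb E[p(G)\mid U]=\tau p(U)$.

Let $\mathcal I=\{1,\dots,n\}$ and $\mathcal J=\{n+1,\dots,2n\}$. The tensor product of the wedges of the basis vectors indexed by $\mathcal I$ and by $\mathcal J$ lies in $\mathcal H_{n,n}$. Evaluating on this tensor yields

$$\tau=\mathbb E[\det P_{\mathcal I\mathcal I}\,\det P_{\mathcal J\mathcal J}].$$

Concavity of the logarithm, applied in an eigenbasis of $P_{\mathcal I\mathcal I}$, gives $\log\det P_{\mathcal I\mathcal I}\ge\operatorname{tr}(\log P)_{\mathcal I\mathcal I}$. By invariance, the right side has mean $(n/d)\,\mathbb E\log|\det G|$.

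The variable $d^d|\det G|^2$ is distributed as a product of independent Gamma variables with shapes $k=1,\dots,d$. Their mean logarithms are at least $\log k-1$, so $\mathbb E\log|\det G|\ge-d$. Jensen's inequality now gives $\tau\ge e^{-2n}$. With (14), we obtain

$$\|p(U)\|_{L^{2r}}\le\big(2e^3(n+r)/d\big)^n .$$

Finally, Hölder's inequality gives $|\mathbb E[hp]|\le e^{D/(2r)}\|p(U)\|_{L^{2r}}$. Take $r=\lceil D/n\rceil$. Then $e^{D/(2r)}\le e^{n/2}$ and $n+r\le2(n^2+D)/n$. Since $4e^{7/2}<140$, the lemma follows. ∎

### E. Proof of Lemma 3

Let $\rho=\rho_{j,l}$ have dimension $p$, and write $N=j+l$ and $\chi=\chi_{j,l}$. We show that the conditional variance of $\chi(W)$ accounts for almost all of its total variance, which is one.

*1) A Lipschitz bound:* Let $\Pi$ be the projection onto $\mathcal H_{j,l}$. By Schur's lemma, its partial trace over all but one tensor factor is $(p/d)I_d$. Replacing $U$ by another unitary matrix $U'$, one factor at a time, therefore gives

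$$\|\rho(U)-\rho(U')\|\le N\sqrt{p/d}\,\|U-U'\| . \tag{15}$$

*2) Coupling:* Haar measure on the unitary group satisfies a log-Sobolev inequality with constant $C/d$ [27], and hence a transportation inequality [28]. That is, any law $\alpha$ can be coupled with Haar measure so that

$$\mathbb E\|U-U'\|^2\le(C/d)\,\mathrm{KL}(\alpha\|\mathrm{Haar}).$$

Condition on $t$ and apply this to $\alpha_t$. View $X=\rho(U)$ and $X'=\rho(U')$ as vectors in $\mathbb C^{p^2}$, both of squared norm $p$. By (15),

$$\operatorname{Re}\mathbb E\langle X,X'\rangle\ge p(1-\delta_1^2/2),\qquad\delta_1^2=CN^2\,\mathrm{KL}(\alpha_t\|\mathrm{Haar})/d^2 .$$

By Schur orthogonality, $X'$ has mean zero and covariance $I_{p^2}/p$. We may therefore center $X$ in this inequality. Let $\Sigma_1$ be its conditional covariance. Cauchy–Schwarz in each eigendirection of $\Sigma_1$ gives

$$\operatorname{tr}\Sigma_1^{1/2}\ge p^{3/2}(1-\delta_1^2/2).$$

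Put $S_1=(\Sigma_1/p)^{1/2}$ and $S_0=I_{p^2}/p$. Then $\|S_1\|\le1=\|S_0\|$ and $\langle S_1,S_0\rangle\ge1-\delta_1^2/2$. It follows that $\|S_1-S_0\|\le\delta_1$.

Define $\Sigma_2,S_2,\delta_2$ in the same way for $Y=\rho(V)^*$. Expanding around $S_0$ gives

$$\langle S_1,S_2\rangle\ge1-\tfrac12\delta_1^2-\tfrac12\delta_2^2-\delta_1\delta_2\ge1-\delta_1^2-\delta_2^2 .$$

*3) Variance:* We have $\chi(W)=\langle Y,X\rangle$, and $X,Y$ are independent given $t$. Therefore

$$\operatorname{Var}(\chi(W)\mid t)\ge\operatorname{tr}(\Sigma_1\Sigma_2)=p^2\|S_1S_2\|^2\ge\langle S_1,S_2\rangle^2\ge1-2(\delta_1^2+\delta_2^2).$$

The last step uses $x^2\ge2x-1$. Since $W$ is Haar-distributed and $\rho$ is irreducible, $\mathbb E|\chi(W)|^2=1$. The law of total variance gives

$$\mathbb E\big|\mathbb E[\chi(W)\mid t]\big|^2\le2\,\mathbb E(\delta_1^2+\delta_2^2)\le CN^2I(t)/d^2 .\qquad\blacksquare$$
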